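\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{induct}[theorem]{Induction}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
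\numberwithin{equation}{section}

\title{The Conservation Law behind the Prediction Head:\\ A Short Proof of the Wen--Li Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-contrastive methods such as \texttt{BYOL} and \texttt{SimSiam} use a loss with collapsed global optima, yet a trainable \emph{prediction head} steers them elsewhere. Wen and Li proved this for a two-neuron cubic network with batch normalization: starting from an identity head, gradient descent learns a strong feature in one neuron and a weak feature in the other. Their proof follows nine coupled quantities through four inductions.

We give a short, self-contained proof of their theorem. It rests on a \textbf{conservation law}, by which the head stores exactly the norm that a neuron loses, and a \textbf{dissipation identity} for the total noise in the weights. These bound the total motion of the unwanted coordinates without locating the trajectory precisely. In particular, the noise correlation between the neurons is never estimated. The proof includes the passage to finite steps and batches, and shows that both learned coefficients have absolute value $1+o(1)$.
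\end{abstract}

\tableofcontents

\section{Introduction}

Self-supervised methods train an encoder to give similar outputs on two views of one input. Contrastive methods also push different inputs apart. \texttt{BYOL} \cite{byol} and \texttt{SimSiam} \cite{simsiam} drop this second force, and nothing in their loss prevents all neurons from computing the same feature. This failure is called \emph{dimensional collapse} \cite{hua}. In practice it is avoided by putting a trainable prediction head on one branch and stopping the gradient on the other.

Wen and Li \cite{wenli} explained this in a model with one strong and one weak feature. Without a head, every neuron learns the strong feature. With a head, the slower neuron borrows the strong feature from the faster one, and then learns the weak feature itself. They named these steps the \emph{substitution effect} and the \emph{acceleration effect}. Their proof is long because it estimates, phase by phase, four feature coordinates, two head entries, two noise norms and a noise correlation.

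\begin{mdframed}[frametitle={Our question}]
Which properties of the training dynamics force the two neurons apart, and can they be used without following the whole trajectory?
\end{mdframed}

\paragraph{Our contributions.} We reprove the main theorem of \cite{wenli} (Theorem 4.1 there), together with its consequences for decorrelation and for the return of the head to the identity. No lemma of that paper is used. Four observations shorten the argument.
\begin{itemize}
\item The squared norm of each neuron is tied to the head by an exact conservation law. It gives the size of the head, keeps the head large while it is needed, and determines the final weights.
\item The sum of the two noise energies satisfies a dissipation identity. The noise correlation enters it only inside squares, so it needs no control.
\item The \emph{reciprocals} of the unwanted coordinates start at order $\sqrt d$. Integrating their derivatives shows that they move by only $o(\sqrt d)$ after the first phase.
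\item One potential function keeps the faster neuron on the strong feature, so a single induction covers all three later phases.
\end{itemize}

\subsection{Comparison to Similar Studies}

\paragraph{What is taken from Wen and Li?} The model, the theorem, the formula for the population loss and the division into four phases are theirs, and theirs is the only earlier proof we know. They also found two traces of the conservation law: the gradient is orthogonal to the full weight matrix, and in their second phase the noise lost by the slower neuron is comparable to a rescaled square of the head. Our first phase is a continuous-time form of the tensor power method comparison that they take from Allen-Zhu and Li \cite{azl}. The main differences lie in the later phases. There we need no bound on the noise correlation, no separate decay rates for the two neurons, and no subdivision of the third phase.

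\paragraph{Is the conservation law new?} Laws of this type are well known. Du, Hu and Lee \cite{du} proved balancedness for homogeneous networks, and Kunin et al.\ \cite{kunin} derived such laws from symmetries, including the scale invariance of batch normalization. Closest to ours, Tian, Chen and Ganguli \cite[Theorem 1]{tian} found a balance between a linear encoder and its predictor and used it to study collapse. Our law is the version for a cubic encoder, normalized outputs and a head with frozen diagonal. It does not exclude collapse by itself, since it does not say which feature a neuron learns.

\section{Preliminaries on Non-contrastive Learning}

In \texttt{SimSiam}, two views $X^{(1)},X^{(2)}$ of an input pass through the same encoder $f$. The \emph{online} branch then applies a head $E$, while the \emph{target} branch does not. The loss is the squared distance between the normalized outputs, and the target is treated as a constant during differentiation. We use batch normalization ($\mathsf{BN}$), which gives each coordinate mean $0$ and variance $1$ over the batch. The loss then rewards the correlation between each online coordinate and its target. It does not penalize correlation between different neurons.

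\section{Problem Setup}

\paragraph{Notations.} All asymptotics are for $d\to\infty$. We write $A\sim B$ for $A=(1+o(1))B$. We write $A\lesssim B$ for $A\le d^{o(1)}B$, and $A\approx B$ when $A,B>0$ and $A\lesssim B\lesssim A$. Euclidean and Hilbert norms are written $|\cdot|$.

\begin{definition}[data distribution]
Fix orthonormal $v_1,v_2\in\R^d$ with span $V$. An input has $P=\polylog(d)$ patches $X_i\in\R^d$. Draw $\ell\in\{1,2\}$ and a sign, uniformly and independently. A set of $P_0=\Theta(\log d)$ patches, $P_0<P$, all equal $\pm\alpha_\ell v_\ell$ with this sign. The other patches are independent noise vectors in $V^\perp$. The strengths are $\alpha_1=2^{\mathsf{polyloglog}(d)}$ and $\alpha_2=\alpha_1/\polylog(d)$, both larger than any power of $\log d$.
\end{definition}

\begin{assumption}[noise]\label{ass:noise}
For every noise patch $\xi$ and unit vector $u\in V^\perp$:
\begin{enumerate}[(a),nosep]
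\item $\E\ip{u,\xi}^6=\sigma^6$, where $\sigma=\Theta(1)$;
\item $\E\ip{u,\xi}^3=0$;
\item $\E|\xi|^{6+c_0}\le\poly(d)$ for some constant $c_0\in(0,6]$.
\end{enumerate}
\end{assumption}

Spherical Gaussian noise is an example. Remark~\ref{rem:hyp} compares these conditions with those of \cite{wenli}.

\subsection{Learner Network}

The parameters are $\theta=(w_1,w_2,E_{1,2},E_{2,1})$, and the diagonal of $E$ is fixed to $1$. With $j'=3-j$, the encoder and the online network are
\[
f_j(X)=\sum_{i\le P}\ip{w_j,X_i}^3,\qquad F_j(X)=f_j(X)+E_{j,j'}f_{j'}(X),\qquad j=1,2 .
\]

\subsection{Training Algorithm}

The view $X^{(1)}$ keeps a uniformly random half of the patches and sets the others to zero. The view $X^{(2)}$ keeps the other half. On a batch $\B$ of $N$ independent pairs, the loss is
\[
L_\B=\frac1{2N}\sum_{\B}\big|\mathsf{BN}(F(X^{(1)}))-\mathsf{StopGrad}[\mathsf{BN}(f(X^{(2)}))]\big|^2
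=2-\sum_j\Corr_\B\big(F_j(X^{(1)}),f_j(X^{(2)})\big).
\]
We initialize $w_j\sim\mathcal N(0,I_d/d)$ independently and $E=I_2$. Each gradient step uses a fresh batch, with learning rate $\eta$ for the weights and $\eta_E$ for the head.

The population loss $L$ has true correlations in place of batch correlations. Let $k$ be the number of feature patches in $X^{(1)}$. By \eqref{eq:loss} below, the minimum of $L$ is
\[
\OPT=2-2\rho,\qquad \rho=\E[k(P_0-k)]/\E[k^2].
\]
Since $k$ has mean $P_0/2$ and variance at most $P_0/4$, we have $\OPT\le4/P_0=O(1/\log d)$.

\section{Statements of Main Results}

\begin{theorem}[learning with the prediction head]\label{thm:main}
For every constant $b>2$ there is a constant $C$ with the following property. Suppose
\[
\eta\le d^{-C},\qquad N\ge d^C\log(1/\eta),\qquad d^{-o(1)}\le\eta_E/\eta\le o(1).
\]
With probability $1-o(1)$, after $T=\lceil d^b/\eta\rceil$ steps there is $\ell\in\{1,2\}$ such that
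\[
w_1^{(T)}=\beta_1v_\ell+\varepsilon_1,\qquad w_2^{(T)}=\beta_2v_{3-\ell}+\varepsilon_2,\qquad |\beta_j|=1+o(1),\qquad |\varepsilon_j|\le\frac{\log d}{\sqrt d}.
\]
Moreover, $\|E^{(T)}-I_2\|_F\le d^{-b}$ and $\E_\B[L_\B(\theta^{(T)})]\le\OPT+d^{-b}$.
\end{theorem}

\begin{corollary}[no dimensional collapse]\label{cor:main}
On the same event, $|\Corr(f_1(X),f_2(X))|\le d^{-3/2+o(1)}$.
\end{corollary}

These statements give the conclusions of Theorem 4.1, Corollary 4.2 and Proposition 5.4 of \cite{wenli}. Our range of $\eta_E/\eta$ contains their range $[\alpha_1^{-O(1)},1/\polylog(d)]$.

\begin{remark}[hypotheses left implicit in \cite{wenli}]\label{rem:hyp}
Assumption~\ref{ass:noise}(b) is not listed in \cite{wenli}, but Appendix A.1 there uses it to center the outputs and derive the loss formula on which the proof rests. We do not use their assumption on mixed moments.

That paper analyzes population gradients and appeals to concentration for finite batches. Condition (c) and the factor $\log(1/\eta)$ serve only this last step, and neither is needed for population gradients. For finite batches, some conditions of this kind are necessary. If the noise is zero except with probability $2^{-d}$, and is a suitably scaled Gaussian otherwise, then polynomially many samples see no noise and the $V^\perp$ part of $w_j$ never moves. If the noise has an atom at zero and $\eta\to0$ with $N$ fixed, then some batch has zero variance and $\mathsf{BN}$ is undefined. (In $\E_\B L_\B$, such batches may be given any loss in $[0,4]$.) For all $\eta\ge2^{-\poly(d)}$, our condition on the batch is just $N\ge\poly(d)$.
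\end{remark}

\section{The Four Phases of the Learning Process}\label{sec:phases}

We name the neurons so that the first has the larger initial overlap with $v_1$ in absolute value. Put $B_{j\ell}=\ip{w_j,v_\ell}$, $r_j=|\Pi_{V^\perp}w_j|$ and
\[
\begin{pmatrix}x&p\\ q&y\end{pmatrix}=\begin{pmatrix}B_{11}&B_{12}\\ B_{21}&B_{22}\end{pmatrix},\quad
h=E_{1,2},\quad e=E_{2,1},\quad R=r_1^2+r_2^2,\quad \kappa=\frac{\eta_E}{3\eta},\quad \delta=\frac1{\sqrt d}.
\]
We must show that $|x|,|y|\to1$ and $R\to0$, while $p$ and $q$ stay of order $\delta$. The conservation law reads
\begin{equation}\label{eq:law}
|w_1|^2+\frac{h^2-e^2}{\kappa}=1+o(1),\qquad |w_2|^2+\frac{e^2-h^2}{\kappa}=1+o(1).
\end{equation}
This section is an outline, and the appendix has the full proofs. One step counts as time $\Theta(\eta)$.

\subsection{Phase I: Learning the Stronger Feature}

\begin{lemma}[informal, see Lemma~\ref{lem:I}]
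Within time $\lesssim\delta^{-4}$, $|x|$ reaches $0.99$, while $p,q,y$ remain of order $\delta$.
\end{lemma}

While the coordinates are small, $x^{-4}$ and $q^{-4}$ fall at nearly the same rate. The initial gap between them therefore survives until $x$ is large.

\subsection{Phase II: The Substitution Effect}

\begin{lemma}[informal, see Lemma~\ref{lem:II}]
Within further time $\lesssim\delta^{-3}$, $R$ falls to $1/2$.
\end{lemma}

As long as the second neuron is noisy, $e$ moves at speed $\approx\delta^3$. By \eqref{eq:law} it cannot move far. The phase is thus too short for $q$ or $y$ to grow.

\subsection{Phase III: The Acceleration Effect}

\begin{lemma}[informal, see Lemma~\ref{lem:III}]
Within further time $\lesssim\delta^{-4}$, $|y|$ grows to $d^{-o(1)}$, while $1/p$ and $1/q$ change by $o(1/\delta)$.
\end{lemma}

The second neuron has lost norm, so \eqref{eq:law} keeps $|e|$ of order $\sqrt\kappa$, and $F_2$ has a large borrowed $v_1$ component. Normalization makes the gradient orthogonal to $F_2$. Any motion of $1/q$ is therefore paid for by a decrease of $R$ or an increase of $y^2$, and both are bounded. The growth of $y$ meets no such restriction.

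\subsection{The End Phase: Convergence}

\begin{lemma}[informal, see Lemma~\ref{lem:end}]
After further time $t$, we have $R\lesssim t^{-1/2}$ and $|e|,|h|\lesssim t^{-3/2}$.
\end{lemma}

The neurons now carry linearly independent signals, which pulls the head back to the identity. The remaining feature gradients are integrable, and \eqref{eq:law} gives the final norms.

\section{Additional Related Work}

\paragraph{Dynamics of non-contrastive learning.} Tang et al.\ \cite{tang} prove a non-collapse property for linear encoders with an optimal predictor. Ponce et al.\ \cite{ponce} study stop-gradient and moving-average dynamics, with an emphasis on the linear case. Arbel, Terver and Ponce \cite{arbel} classify stable equilibria for nonparametric encoders with an optimal regularized predictor. De Melo Costa et al.\ \cite{costa} analyze stability near the collapsed point of a linear model. These settings do not include the one considered here.

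\paragraph{From stochastic gradients to flows.} Viewing stochastic iterates as a perturbed solution of a differential equation is the classical ODE method; see Bena\"im \cite{benaim}. Comparing with an exact solution by Gr\"onwall's inequality would require exponentially small steps on our time scale. We therefore prove our estimates directly for perturbed solutions.

\section{Conclusion and Discussion}

In the Wen--Li model, the rise and fall of the head is an exchange of norm with the slower neuron. Together with the dissipation of noise, this keeps that neuron from learning the strong feature. We have not reproved the companion theorem of \cite{wenli} on training without a head, or the finer intermediate estimates, such as the shorter duration of Phase III, which the main theorem does not need. It would be interesting to extend the argument to more neurons and to $\eta_E=\eta$, where the head need not stay near the identity.

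\appendix
\bigskip
\begin{center}{\LARGE\textsc{Appendix: The Proofs}}\end{center}

\section{Notations and Gradients}

We keep the notation of Section~\ref{sec:phases} and abbreviate $E_j=E_{j,j'}$. Let $C_1=\E[k^2]/2$, $C_2=\sigma^6(P-P_0)/2$ and $a_\ell=\alpha_\ell^3\sqrt{C_1/C_2}$. Our hypotheses give
\[
1\le a_2=o(a_1),\qquad a_1\le d^{o(1)},\qquad d^{-o(1)}\le\kappa\le o(1).
\]

\subsection{Gradient Computation}

We represent each neuron by a vector in the Hilbert space $\R^2\oplus L^2$, with signal and noise parts
\[
s_j=(s_{j1},s_{j2})=(a_1B_{j1}^3,\,a_2B_{j2}^3),\qquad z_j=\sigma^{-3}\ip{w_j,\xi}^3,\qquad |z_j|=r_j^3 .
\]
The choice of the noise patch $\xi$ is immaterial, since $\ip{z_1,z_2}$ is determined by the polynomial $t\mapsto\E\ip{w_1+tw_2,\xi}^6$, which Assumption~\ref{ass:noise}(a) fixes. Put
\[
f_j=s_j+z_j,\qquad S_j=s_j+E_js_{j'},\qquad Z_j=z_j+E_jz_{j'},\qquad F_j=S_j+Z_j .
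\]
The cubed noise terms are independent and centered, and the two views share no patch. So the outputs have mean zero, and for $i,j,\iota\in\{1,2\}$,
\begin{equation}\label{eq:mom}
\E[f_i(X^{(\iota)})f_j(X^{(\iota)})]=C_2\ip{f_i,f_j},\qquad \E[f_i(X^{(1)})f_j(X^{(2)})]=\rho C_2\ip{s_i,s_j}.
\end{equation}
Consequently
\begin{equation}\label{eq:loss}
L=2-\rho\sum_j\frac{\ip{F_j,s_j}}{|F_j||f_j|}=2-\rho\sum_j\cos(F_j,s_j)\cos(f_j,s_j).
\end{equation}
Because of the stop-gradient, we differentiate the $j$th fraction only through $F_j$. Its gradient is
\[
g_j=\mu_js_j-\gamma_jF_j,\qquad\text{where}\quad \mu_j=\frac1{|f_j||F_j|},\quad \Phi_j=\frac{\mu_j}{|F_j|^2},\quad \gamma_j=\Phi_j\ip{s_j,S_j}.
\]
Write $g_{j1},g_{j2}$ for its signal coordinates. Since $g_j/\mu_j$ is the projection of $s_j$ orthogonal to $F_j$,
\begin{equation}\label{eq:proj}
\ip{g_j,F_j}=0,\qquad \ip{g_j,s_j}\ge0,\qquad |g_j|\le\mu_j|s_j|,\qquad |g_{j\ell}-\mu_js_{j\ell}|\le\mu_j|S_{j\ell}|\frac{|s_j|}{|F_j|}.
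\end{equation}
A population gradient step is an Euler step of length $\Delta=3\rho\eta$ for the flow $\dot\theta=\V(\theta)$ given by
\begin{equation}\label{eq:flow}
\dot w_j=\tfrac13\Big(\frac{\partial f_j}{\partial w_j}\Big)^{*}(g_j+E_{j'}g_{j'}),\qquad \dot E_j=\kappa\ip{g_j,f_{j'}} .
\end{equation}

\begin{lemma}[basic identities]
Let $D=s_{11}s_{22}-s_{12}s_{21}$ and $S_j^\perp=(-S_{j2},S_{j1})$. Along the flow,
\begin{align}
(g_{j1},g_{j2})&=\Phi_j\big(|Z_j|^2s_j+(-1)^jE_jD\,S_j^\perp\big),\label{eq:g}\\
\dot B_{j\ell}&=a_\ell B_{j\ell}^2\,(g_{j\ell}+E_{j'}g_{j'\ell}),\qquad \tfrac12\ddt r_j^2=\ip{g_j+E_{j'}g_{j'},z_j},\label{eq:B}\\
\dot E_j&=\kappa\Phi_j\big(|Z_j|^2\ip{s_1,s_2}-D^2E_j-\ip{s_j,S_j}\ip{Z_j,z_{j'}}\big),\label{eq:E}\\
\dot R&=-2\gamma_1|Z_1|^2-2\gamma_2|Z_2|^2,\label{eq:R}\\
0&=\ddt\big(|w_j|^2+(E_j^2-E_{j'}^2)/\kappa\big).\label{eq:cons}
\end{align}
\end{lemma}

\begin{proof}
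In the plane, $|S_j|^2s_j-\ip{s_j,S_j}S_j=\ip{s_j,S_j^\perp}S_j^\perp$ and $\ip{s_j,S_j^\perp}=(-1)^jE_jD$. This gives \eqref{eq:g}. Equation \eqref{eq:B} follows from \eqref{eq:flow} and Euler's identity, as $z_j$ is homogeneous of degree three in $\Pi_{V^\perp}w_j$.

The noise part of $g_j$ is $-\gamma_jZ_j$. Together with \eqref{eq:g} and $\ip{s_{j'},S_j^\perp}=-(-1)^jD$, this gives \eqref{eq:E}. Summing the second part of \eqref{eq:B} over $j$ gives $\dot R=2\sum_j\ip{g_j,Z_j}$, which is \eqref{eq:R}. Finally, $\ip{g_j,F_j}=0$ implies
\[
\tfrac12\ddt|w_j|^2=\ip{g_j+E_{j'}g_{j'},f_j}=-E_j\ip{g_j,f_{j'}}+E_{j'}\ip{g_{j'},f_j}=(-E_j\dot E_j+E_{j'}\dot E_{j'})/\kappa.\qedhere
\]
\end{proof}

\subsection{Approximate Trajectories}

Let $\tau=T\Delta=\Theta(d^b)$. For $i=1,2,3$ define the nested regions
\[
\Omega_i=\{\theta:\ |w_j|\le2i,\ \ |E_j|\le i,\ \ \min(|f_j|,|F_j|)\ge d^{-2}/i\ \text{ for }j=1,2\}.
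\]
An \emph{approximate trajectory} is a Lipschitz path $\theta:[0,t^*]\to\Omega_3$, with $t^*\le\tau$, such that $|\dot\theta-\V(\theta)|\le\tau^{-4}$ almost everywhere. Appendices~\ref{app:I}--\ref{app:end} concern any such path, and Appendix~\ref{app:sgd} shows that the algorithm follows one.

On such a path, \eqref{eq:B}--\eqref{eq:cons} hold up to additive errors $\lesssim\tau^{-4}\le d^{-8}$. We display these errors in Lemma~\ref{lem:end}. Elsewhere we omit them, because they enter in only two ways. Either they are compared with a velocity $\gtrsim\delta^5=d^{-5/2}$, or they are multiplied by a factor $\lesssim\delta^{-5}$ and integrated over time at most $\tau$, which contributes less than $d^{-3}$.

Each induction is a continuity argument: we assume its inequalities on an initial time interval and prove them there with room to spare. A phase that has not ended by $t^*$ is cut off there, and later phases are then empty.

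\section{Phase I: Learning the Stronger Feature}\label{app:I}

\paragraph{Initialization.} The flow is unchanged by swapping the neurons, by negating one $w_j$ together with both $E_1$ and $E_2$, and by negating $v_2$. We may therefore assume that the initial values satisfy $x_0\ge q_0>0$ and $y_0>0$. Fix a large constant $K$. The four numbers $B_{j\ell}/\delta$ are drawn as independent standard Gaussians, so with probability $1-O(1/K)-o(1)$,
\begin{equation}\label{eq:init}
x_0,|p_0|,q_0,y_0\in[\delta/K,K\delta],\qquad x_0\ge(1+1/K)q_0,\qquad \big||w_j(0)|^2-1\big|\le d^{-1/4}.
\end{equation}
We assume \eqref{eq:init} from now on, and asymptotic estimates may depend on $K$. Integrating \eqref{eq:cons} gives \eqref{eq:law}. Let $T_1$ be the first time that $x=0.99$.

\begin{induct}[Phase I]\label{ind:I}
For $t\le T_1$:
\[
|h|,|e|\le\kappa^{3/4},\qquad x\ge x_0/2,\qquad p/p_0,\ y/y_0\in[\tfrac12,2],\qquad |q^{-4}-q_0^{-4}|\le\tfrac12(q_0^{-4}+x_0^{-4}).
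\]
\end{induct}

\begin{lemma}[Phase I]\label{lem:I}
Induction~\ref{ind:I} holds and $T_1\lesssim\delta^{-4}$. At time $T_1$,
\[
|p|,q,y=\Theta(\delta),\qquad r_2\sim1,\qquad |e|\lesssim\delta^2,\qquad r_1^2+h^2/\kappa\le0.02 .
\]
\end{lemma}

\begin{proof}
The induction hypothesis and the gap in \eqref{eq:init} give $|p|,q,y=\Theta(\delta)$. Hence $|s_j|\sim s_{j1}$ and $s_{21}=O(s_{11})$. By \eqref{eq:law}, $r_2\sim1$ and $r_1^2=1-x^2+o(1)\ge0.01$. Thus $|Z_j|\sim r_j^3=\Theta(1)$, $\mu_2\sim1$, $\mu_j,\Phi_j=O(1)$ and $|s_j|=O(|F_j|)$. From \eqref{eq:proj},
\begin{equation}\label{eq:Ismall}
|g_{21}|\le(1+o(1))a_1q^3,\qquad |g_{12}|,|g_{22}|=O(a_2\delta^3).
\end{equation}

\textbf{The growth of $x$.} Since $|D|\le|s_1||s_2|=o(s_{11})$, equation \eqref{eq:g} gives $g_{11}\sim\nu s_{11}$, where $\nu=\Phi_1|Z_1|^2$. We have $\nu\sim1$ when $x\le\sqrt\delta$, and $\nu\gtrsim1$ when $x\ge\sqrt\delta$. In both ranges $|g_{21}|=O(g_{11})$, so
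\[
\dot x\sim a_1x^2g_{11}\sim\nu a_1^2x^5 .
\]
Thus $x$ increases, and it spends time $\lesssim\delta^{-2}$ above $\sqrt\delta$. Integrating the derivatives of $x^{-4}$, $x^{-1}$ and $x^2$ gives
\begin{equation}\label{eq:Iint}
t\le\frac{1+o(1)}{4a_1^2x_0^4},\qquad \int_0^ta_1g_{11}=O(1/\delta),\qquad \int_0^ts_{11}g_{11}=O(1).
\end{equation}

\textbf{The other coordinates.} By \eqref{eq:B} and \eqref{eq:Ismall},
\[
|\ddt q^{-4}|\le(4+o(1))a_1^2+o(\delta^{-3})\,a_1g_{11},\qquad |\dot p|,|\dot y|=O(a_2^2\delta^5).
\]
By \eqref{eq:Iint}, $q^{-4}$ moves by at most $x_0^{-4}+o(\delta^{-4})$, which is less than $\frac12(q_0^{-4}+x_0^{-4})$. Likewise $p$ and $y$ move by $O(\delta a_2^2/a_1^2)=o(\delta)$.

\textbf{The head.} Bounding each term in \eqref{eq:E} gives
\[
|\dot h|=O(\kappa\Phi_1s_{11}^2)=O(\kappa s_{11}g_{11}),\qquad |\dot e|=O(|s_1||s_2|)\lesssim\delta^3g_{11}.
\]
By \eqref{eq:Iint}, $|h|=O(\kappa)$ and $|e|\lesssim\delta^2$. This closes the induction. At $T_1$ we get $r_1^2+h^2/\kappa=1-0.99^2+o(1)\le0.02$.
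\end{proof}

\section{Phase II: The Substitution Effect}

\subsection{One Induction for the Remaining Phases}

\begin{induct}\label{ind:II}
For $t\ge T_1$:
\[
\Psi:=\frac{h^2}{\kappa}+\min\Big\{r_1^2,\frac R2\Big\}\le0.1,\qquad \frac p{p(T_1)},\ \frac q{q(T_1)}\in[\tfrac12,2],\qquad y\ge\frac{y(T_1)}2 .
\]
\end{induct}

We shorten the path if necessary so that this holds on $[T_1,t^*]$. Lemma~\ref{lem:close} will show that no shortening is needed.

\begin{claim}[variables after Phase I]\label{cl:var}
On $[T_1,t^*]$:
\begin{enumerate}[(a),nosep]
\item $r_1^2\le0.2$, $x=\Theta(1)$, $|h|,|e|=O(\sqrt\kappa)$, and $y^2+r_2^2+e^2/\kappa\ge1-o(1)$.
\item $|f_1|,|F_1|,|s_1|,S_{11}\sim s_{11}=\Theta(a_1)$ and $\ip{s_1,S_1}\sim s_{11}^2$, while $|f_2|,|F_2|=o(a_1)$. In particular, $\mu_1,\Phi_1,\gamma_1\approx1$ and $\mu_1=o(\mu_2)$.
\item $|s_{12}|,|S_{12}|=O(s_{22})$, $S_{22}\sim s_{22}$, $D\sim s_{11}s_{22}$, and $\ip{s_1,s_2}\approx\delta^3$.
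\end{enumerate}
\end{claim}

\begin{proof}
We have $r_1^2+h^2/\kappa\le2\Psi\le0.2$. So \eqref{eq:law} gives $x^2\ge0.8-o(1)$, $e^2/\kappa\le1.2+o(1)$, $|w_1|^2+|w_2|^2\sim2$ and the last part of (a). Part (b) follows from $|f_2|=O(a_2)=o(a_1)$ and $h,e=o(1)$. For (c), use $|p|=O(y)$ and $q=o(x)$, and note that $s_{11}s_{21}=\Theta(a_1^2\delta^3)$ is positive while $|s_{12}s_{22}|=O(a_2^2\delta^3)$.
\end{proof}

Thus $\gamma_1$ is positive. The sign of $\gamma_2$ is that of
\begin{equation}\label{eq:sign}
\ip{s_2,S_2}=|s_2|^2+e\ip{s_1,s_2}.
\end{equation}
Write $\gamma_2^-=\max\{-\gamma_2,0\}$ and $Q=\gamma_1|Z_1|^2+|\gamma_2||Z_2|^2$. Since $R$ and $|Z_2|$ are bounded, \eqref{eq:R} gives
\begin{equation}\label{eq:Q}
\int_{T_1}^tQ=O\Big(1+\int_{T_1}^t\gamma_2^-\Big).
\end{equation}

\subsection{At the End of Phase II}

Let $T_2$ be the first time after $T_1$ that $R=1/2$.

\begin{lemma}[Phase II]\label{lem:II}
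We have $T_2-T_1\lesssim\delta^{-3}$. On $[T_1,T_2]$ we have $r_1<r_2$, $y=O(\delta)$ and $e\ge-\delta$. Moreover,
\[
\int_{T_1}^{T_2}|g_{21}|\lesssim1,\qquad \int_{T_1}^{T_2}\gamma_2^-=o(1).
\]
\end{lemma}

\begin{proof}
In this phase $r_2^2\ge0.3>r_1^2$, so $|Z_2|=\Theta(1)$ and $\mu_2,\Phi_2\approx1$. By \eqref{eq:proj}, $|g_{12}|,|g_{22}|\lesssim y^3$. Hence $|\dot y|\lesssim y^5$, and $y$ needs time $\gtrsim\delta^{-4}$ to double.

Until $y$ doubles, we have $|s_2|\lesssim\delta^3$ and $D^2\lesssim\delta^6$, and \eqref{eq:sign} gives $\ip{s_2,S_2}=o(\ip{s_1,s_2})$. The first term in \eqref{eq:E} therefore dominates, and $\dot e\approx\delta^3$. As $|e|\le1$, the phase ends within time $\lesssim\delta^{-3}$, before $y$ can double.

Since $e$ increases, $e\ge e(T_1)\ge-\delta$, and so $\gamma_2^-\lesssim\delta^4$ by \eqref{eq:sign}. Also $|g_{21}|\le\mu_2|s_2|\lesssim\delta^3$. Multiplying these two bounds by the duration finishes the proof.
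\end{proof}

\section{Phase III: The Acceleration Effect}

Let $T_3$ be the first time that $s_{22}=\kappa$. Lemma~\ref{lem:II} shows that $T_3\ge T_2$.

\begin{lemma}[Phase III]\label{lem:III}
We have $T_3\lesssim\delta^{-4}$. The coordinate $y$ increases on $[T_1,T_3]$, and $s_{22}\ge\kappa$ afterwards. On $[T_2,T_3]$ we have $\gamma_2>0$. On $[T_1,T_3]$, both $1/p$ and $1/q$ have total variation $o(1/\delta)$.
\end{lemma}

\begin{proof}
\textbf{The growth of $y$ and the control of $p$.} Consider any time $t\ge T_1$ with $s_{22}\le\kappa$. Then $y=o(1)$ and $|s_2|\le2\kappa$. By Claim~\ref{cl:var}(a), either $r_2^2\ge1/3$ or $e^2\ge\kappa/2$. In the first case $|Z_2|=\Omega(1)$, and in the second $|S_{21}|=\Omega(\sqrt\kappa)$. Either way $|s_2|=o(|F_2|)$. Now \eqref{eq:proj} and Claim~\ref{cl:var}(b,c) give
\[
g_{22}\sim\mu_2s_{22},\qquad |g_{12}|=O(\mu_1s_{22})=o(g_{22}).
\]
By \eqref{eq:B},
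\begin{equation}\label{eq:y}
\dot y\sim a_2y^2g_{22}\gtrsim y^5,\qquad |\ddt p^{-1}|=o(\dot y/y^2).
\end{equation}
Thus $y$ increases whenever $s_{22}\le\kappa$. It reaches this threshold in time $\lesssim\delta^{-4}$ and cannot fall below it again. The variation of $1/p$ on $[T_1,T_3]$ is $o(1/y(T_1))=o(1/\delta)$.

\textbf{The head stays large.} On $[T_2,T_3]$, as long as $R\le0.6$, Claim~\ref{cl:var}(a) gives $|e|\ge\sqrt\kappa/2$. Since $e(T_2)\ge-\delta$, continuity forces $e\ge\sqrt\kappa/2$. Then $\gamma_2>0$ by \eqref{eq:sign}, and \eqref{eq:R} keeps $R\le1/2+o(1)$. So these bounds hold on all of $[T_2,T_3]$, and there $S_{21}\ge es_{11}\gtrsim1$.

\textbf{The control of $q$.} On $[T_1,T_3]$, expanding $\ip{g_j,F_j}=0$ and using \eqref{eq:y} gives, for $j=1,2$,
\[
|S_{j1}g_{j1}|\le|\gamma_j||Z_j|^2+|S_{j2}g_{j2}|\le Q+O(s_{22}g_{22})=Q+O(y\dot y).
\]
The right side has integral $O(1)$, by \eqref{eq:Q} and Lemma~\ref{lem:II}. We have $S_{11}\gtrsim1$ throughout and $S_{21}\gtrsim1$ on $[T_2,T_3]$, while Lemma~\ref{lem:II} covers $g_{21}$ on $[T_1,T_2]$. Hence
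\[
\int_{T_1}^{T_3}|\ddt q^{-1}|\le a_1\int_{T_1}^{T_3}\big(|g_{21}|+|g_{11}|\big)\lesssim1.\qedhere
\]
\end{proof}

\section{The End Phase: Convergence}\label{app:end}

\begin{lemma}[end phase]\label{lem:end}
After $T_3$ we have $\gamma_2>0$, the total variations of $1/p$ and $1/q$ are $\lesssim1$, and
\[
R(t)\lesssim(t-T_3)^{-1/2},\qquad |E_j(t)|\lesssim(t-T_3)^{-3/2}.
\]
\end{lemma}

\begin{proof}
Now $s_{22}\approx1$, so Claim~\ref{cl:var} and \eqref{eq:sign} give $D,\Phi_j,\gamma_j\approx1$. Since $E_j=o(1)$, the triangle inequality gives $|Z_1|+|Z_2|\sim r_1^3+r_2^3=\Theta(R^{3/2})$. By \eqref{eq:R}, \eqref{eq:E} and \eqref{eq:g}, there is $A=d^{o(1)}$ such that
\[
\dot R\le-\frac{2R^3}A+A\tau^{-4},\qquad \ddt|E_j|\le-\frac{|E_j|}A+AR^3+\tau^{-4},\qquad |g_{j\ell}|\le A(R^3+|E_j|).
\]
Integrating these in turn yields $\int R^3\lesssim1$, then $\int|E_j|\lesssim1$, and then $\int|g_{j\ell}|\lesssim1$. By \eqref{eq:B}, this bounds the variations of $1/p$ and $1/q$.

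Whenever $R\ge1/\tau$, the first inequality gives $\ddt R^{-2}\ge2/A$. Hence $R(t)\le\max\{1/\tau,\sqrt{A/(t-T_3)}\}$. Solving the second inequality on the later half of $[T_3,t]$ gives
\[
|E_j(t)|\le\exp\Big(-\frac{t-T_3}{2A}\Big)+d^{o(1)}(t-T_3)^{-3/2}\lesssim(t-T_3)^{-3/2}.\qedhere
\]
\end{proof}

\begin{lemma}[closing the induction]\label{lem:close}
Every approximate trajectory starting from \eqref{eq:init} and $E=I_2$ satisfies Induction~\ref{ind:II} and stays in $\Omega_1$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:III} and \ref{lem:end} give $p\sim p(T_1)$, $q\sim q(T_1)$ and $y\ge y(T_1)$. They also give $\gamma_2>0$ after $T_2$, so $\int_{T_1}^{t^*}Q=O(1)$ by \eqref{eq:Q} and Lemma~\ref{lem:II}. It remains to bound $\Psi$. This function is Lipschitz, and almost everywhere its derivative is that of a branch attaining the minimum.

If $r_1\le r_2$, then $\Psi=h^2/\kappa+r_1^2$ and $|z_1|\le2|Z_2|$. Using $hf_2+z_1=F_1-s_1$ and \eqref{eq:proj},
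\[
\tfrac12\dot\Psi=\ip{g_1,hf_2+z_1}+e\ip{g_2,z_1}=-\ip{g_1,s_1}-e\gamma_2\ip{Z_2,z_1}\le2|e|Q .
\]
If $r_1>r_2$, then $\Psi=h^2/\kappa+R/2$ and $|z_2|\le2|Z_1|$. This case occurs only after $T_2$, so $\dot R\le0$. Using \eqref{eq:E} and $0<\ip{s_1,s_2}\le\ip{s_1,S_1}$,
\[
\tfrac12\dot\Psi\le h\dot h/\kappa\le|h|\gamma_1\big(|Z_1|^2+|Z_1||z_2|\big)\le3|h|Q .
\]
Therefore $\Psi\le\Psi(T_1)+O(\sqrt\kappa)\le0.03$, which closes the induction.

In every phase, $|w_j|^2\le2+o(1)$, $E_j=o(1)$ and $S_{jj}\sim s_{jj}=\Omega(\delta^3)$. So the path lies in $\Omega_1$.
\end{proof}

\section{From the Flow to Stochastic Gradient Descent}\label{app:sgd}

Write a step of the algorithm as $\theta^{(n+1)}=\theta^{(n)}+\Delta\widehat\V_n$, where $\widehat\V$ is the batch version of $\V$. We use the von Bahr--Esseen inequality \cite{vbe}: independent centered real variables satisfy $\E|\sum_iY_i|^\lambda\le2\sum_i\E|Y_i|^\lambda$ for $1\le\lambda\le2$.

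\begin{lemma}[one batch]\label{lem:batch}
There are constants $C_*,c_*>0$ such that $\V$ and its derivative are bounded by $d^{C_*}$ on $\Omega_3$, and the following holds. For $\theta\in\Omega_2$ and $N\ge d^{C_*}$, call a batch \emph{good} if its four output variances are at least $1/8$ of their population values. Then
\[
\Pr[\text{not good}]\le\exp(-N/d^{C_*}),\qquad \E\big[\mathbf 1_{\rm good}\,(|\widehat\V-\V|+|L_\B-L|)\big]\le d^{C_*}N^{-c_*}.
\]
\end{lemma}

\begin{proof}
For $F=F_j(X^{(1)})$ and the detached target $G=f_j(X^{(2)})$, a partial derivative of the correlation is
\begin{equation}\label{eq:corrgrad}
\frac{\Cov(\partial F,G)}{\sqrt{\Var F\,\Var G}}-\Corr(F,G)\frac{\Cov(\partial F,F)}{\Var F},
\end{equation}
both in a batch and in the population. Let $Y$ list all the variables $F,G,\partial F$ and all products of two of them. Let $m=\E Y$, and let $\widehat m$ be the batch mean. On $\Omega_3$, $m$ and its derivative in $\theta$ are at most $d^{O(1)}$, and the four population variances are $\Omega(d^{-4})$ by \eqref{eq:mom}. This proves the bounds on $\V$.

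Each entry of $Y$ is at most $d^{O(1)}(1+\sum_i|X_i|^6)$ in absolute value. The von Bahr--Esseen inequality with $\lambda=1+c_0/6$ gives
\[
\E|\widehat m-m|\le d^{O(1)}N^{-c_*},\qquad c_*=1-1/\lambda .
\]
On a good batch, $|\widehat\V-\V|+|L_\B-L|\le d^{O(1)}|\widehat m-m|$. When $|\widehat m-m|\le1$, this holds because all denominators are at least $d^{-O(1)}$. Otherwise it holds because the losses are bounded and, by Cauchy--Schwarz, \eqref{eq:corrgrad} is at most $2\sqrt{\Var(\partial F)/\Var F}$ in absolute value.

Finally, split the batch into $M=\lfloor N/N_0\rfloor$ blocks of size $N_0=d^{O(1)}$ and a remainder. By Markov's inequality we can choose $N_0$ so that, with probability at least $3/4$, a block has all four variances at least half their population values. By Hoeffding's inequality, at least $M/2$ blocks do so, except with probability $\exp(-M/8)$. These blocks contain at least $N/4$ samples. The variance of a batch is at least the weighted average of the variances of its parts, so the batch is good.
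\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Assume \eqref{eq:init}. Let $n^*$ be the first $n\le T$ with $\theta^{(n)}\notin\Omega_2$, or $T$ if there is none. Apply Lemma~\ref{lem:batch} at each step, conditionally on the past. For large $C$, a union bound and Markov's inequality show that, with probability $1-o(1)$, all batches before $n^*$ are good and
\[
\Delta\sum_{n<n^*}|\widehat\V_n-\V(\theta^{(n)})|\le\tau d^{C_*+1}N^{-c_*}.
\]
For $t\le n^*\Delta$, define $\theta(t)=\theta^{(0)}+\int_0^t\V(\theta^{(\lfloor u/\Delta\rfloor)})\,\mathrm du$. If $C$ is large enough,
\[
|\theta(t)-\theta^{(\lfloor t/\Delta\rfloor)}|\le\tau d^{C_*+1}N^{-c_*}+\Delta d^{C_*}\le\tau^{-4}d^{-C_*}.
\]
The functions defining the regions $\Omega_i$ are $d^{o(1)}$-Lipschitz on bounded sets. So for $t<n^*\Delta$ the segment between these two points lies in $\Omega_3$, and $\theta(\cdot)$ is an approximate trajectory. By Lemma~\ref{lem:close} it stays in $\Omega_1$. Hence $\theta^{(n^*)}\in\Omega_2$ and $n^*=T$.

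Since $T_3\lesssim d^2$ and $\tau=\Theta(d^b)$, Lemmas~\ref{lem:end} and \ref{lem:close} give, at $\theta(\tau)$ and therefore at $\theta^{(T)}$,
\[
|p|,q=O(\delta),\qquad R\lesssim d^{-b/2},\qquad |h|,|e|\lesssim d^{-3b/2}.
\]
As $b>2$, the residuals $w_1-xv_1$ and $w_2-yv_2$ have norm $O(\delta)$, which is below $\delta\log d$ for large $d$. The conservation law \eqref{eq:law} then gives $x,y\sim1$.

Next, $|s_j|\approx1$, while $|f_j-s_j|,|F_j-s_j|\lesssim d^{-3b/4}$. Each cosine in \eqref{eq:loss} is therefore at least $1-d^{-3b/2+o(1)}$. Together with Lemma~\ref{lem:batch}, this gives $\E_\B L_\B\le\OPT+d^{-b}$.

For an unmasked input, the first formula in \eqref{eq:mom} holds with $C_1,C_2$ replaced by $P_0^2/2$ and $2C_2$. This changes $a_1,a_2$ by a factor $\Theta(1)$, so $|\Corr(f_1(X),f_2(X))|\lesssim\delta^3+R^3\lesssim d^{-3/2}$.

These conclusions hold with probability $1-O(1/K)-o(1)$ for each fixed $K$. Letting $K$ tend to infinity slowly with $d$ completes the proof.
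\end{proof}

\begin{thebibliography}{99}
\bibitem{azl} Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
\bibitem{arbel} M. Arbel, B. Terver and J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
\bibitem{vbe} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36(1):299--303, 1965.
\bibitem{benaim} M. Bena\"im. A dynamical system approach to stochastic approximations. \emph{SIAM J. Control Optim.} 34(2):437--472, 1996.
\bibitem{simsiam} X. Chen and K. He. Exploring simple Siamese representation learning. \emph{CVPR}, 2021.
\bibitem{costa} J. L. De Melo Costa, S. W. Ahn, F. Popineau, A. Rimmel and B.-L. Doan. Drive vs.\ decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344, 2026.
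\bibitem{du} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. arXiv:1806.00900, 2018.
\bibitem{byol} J.-B. Grill et al. Bootstrap your own latent: A new approach to self-supervised learning. \emph{NeurIPS}, 2020.
\bibitem{hua} T. Hua et al. On feature decorrelation in self-supervised learning. \emph{ICCV}, 2021.
\bibitem{kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728, 2020.
\bibitem{ponce} J. Ponce, B. Terver, M. Hebert and M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028, 2025.
\bibitem{tang} Y. Tang et al. Understanding self-predictive learning for reinforcement learning. arXiv:2212.03319, 2022.
\bibitem{tian} Y. Tian, X. Chen and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. \emph{ICML}, 2021. arXiv:2102.06810.
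\bibitem{wenli} Z. Wen and Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. \emph{NeurIPS}, 2022. arXiv:2205.06226.
\end{thebibliography}

\end{document}
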